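# Stubborn Majority Vote from a Random Coloring: The Slowest Graphs Take Quadratic Time Inside a Window of Densities and Linear Time Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Every node of a graph is black or white, and all nodes update simultaneously. In the $(\psi_1,\psi_2)$-majority model, a black node switches when at least a $\psi_1$ fraction of its neighbors are white, and a white node switches when at least a $\psi_2$ fraction are black. Out and Zehmakan suggested that this process might stabilize in poly-logarithmic expected time from a random coloring.

We show that no such bound holds over all graphs, for any fixed $\psi_1,\psi_2\in(1/2,1)$ and any fixed initial density $p\in(0,1)$ of black nodes. The largest expected stabilization time among graphs with at most $n$ nodes is $\Theta(n^2)$ if
$$\max\{1-\psi_1,\,2\psi_2-1\}<p<\min\{\psi_2,\,2-2\psi_1\},$$
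and it is $\Theta(n)$ if $p$ is strictly below the left bound or strictly above the right bound. For $p=1/2$ and $\psi_1=\psi_2=\psi$, the transition is at $\psi=3/4$, where we prove the bounds $\Omega(n)$ and $O(n^{5/3})$. If the initial coloring is chosen adversarially, the answer is $\Theta(n^2)$ for all fixed $\psi_1,\psi_2\in(1/2,1)$.

## 1 Introduction

People rarely give up an opinion because a bare majority of their friends disagree with it. Replacing a product or changing a political allegiance has a cost, and it usually takes a clear majority to make someone pay it. Out and Zehmakan [1] proposed such stubbornness as a protection against small influential groups, and they studied its effect on the dynamics in the *$(\psi_1,\psi_2)$-majority model*.

In this model, a social network is a graph whose nodes are colored black or white. In every round, simultaneously, each black node with at least a $\psi_1$ fraction of white neighbors turns white, and each white node with at least a $\psi_2$ fraction of black neighbors turns black. The process eventually enters a cycle of one or two colorings. The number of rounds before it does so is the *stabilization time* $T$.

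For $\psi_1=\psi_2$, it is shown in [1] that $T\le 4m^*$, where $m^*$ counts the initially bichromatic edges. The authors put this bound forward as a possible route to a poly-logarithmic bound on the expected stabilization time from a random coloring, both in this model and in the ordinary majority model. We determine how far the bounds for the stubborn model can be improved.

### 1.1 Our contribution

**Question 1.** *How large can the expected stabilization time be if each node is initially black independently with probability $p$?*

Let $\mathcal T(n)$ be the maximum of $\mathbb E[T]$ over all graphs with at most $n$ nodes, and put
$$p^-:=\max\{1-\psi_1,\,2\psi_2-1\},\qquad p^+:=\min\{\psi_2,\,2-2\psi_1\}.$$

**Contribution 1.** We find the order of $\mathcal T(n)$ for every density other than $p^-$ and $p^+$.

**Theorem 1.** *Fix $\psi_1,\psi_2\in(1/2,1)$ and $p\in(0,1)$.*

1. *If $p^-<p<p^+$, then $\mathcal T(n)=\Theta(n^2)$.*
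2. *If $p<p^-$ or $p>p^+$, then $\mathcal T(n)=\Theta(n)$.*
3. *If $p=2\psi_2-1$ or $p=2-2\psi_1$, then $\mathcal T(n)=O(n^{5/3})$.*

*Moreover, $\mathcal T(n)=\Omega(n)$ for every $p\in(0,1)$.*

The window $(p^-,p^+)$ is nonempty exactly when $\psi_1+\psi_2<3/2$. For $p=1/2$ and $\psi_1=\psi_2=\psi$, we obtain the following picture, whose last entry is Theorem 6.

| Stubbornness | $\frac12<\psi<\frac34$ | $\psi=\frac34$ | $\frac34<\psi<1$ | $\psi=1$ |
|---|---|---|---|---|
| $\mathcal T(n)$ | $\Theta(n^2)$ | $\Omega(n)$ and $O(n^{5/3})$ | $\Theta(n)$ | $O(\log n)$ |

Thus, among fixed values $\psi>1/2$, a poly-logarithmic bound holds on all graphs only for $\psi=1$.

**Question 2.** *Does stubbornness improve the quadratic bound for arbitrary initial colorings?*

**Contribution 2.** It does not, for any fixed $\psi_1,\psi_2\in(1/2,1)$. Theorem 3 gives instances with $T=\Omega(n^2)$. In particular, for each fixed $\psi\in(1/2,1)$, the bound $4m^*$ is tight up to a constant factor even when $m^*=\Theta(n^2)$. This separates simultaneous updates from sequential ones, for which any fixed stubbornness is known to lower the exponent below 2.

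**Question 3.** *How large must the minimum degree be to prevent slow stabilization?*

**Contribution 3.** Our window lies inside the coexistence phase $1-\psi_1<p<\psi_2$ of [1]. In that phase, minimum degree $C\log n$ for a large constant $C$ ensures that, with probability tending to 1, no node ever changes color. Inside the window, this logarithmic order is necessary for fast stabilization. For every $\delta=o(\log n)$, Theorem 4 gives graphs of minimum degree at least $\delta$ with $\mathbb E[T]\ge n^{2-o(1)}$.

### 1.2 Preliminaries

**Graph Definitions.** Graphs are finite, simple and undirected, and have no isolated nodes. We write $d(v)$ for the degree of $v$ and $d_S(v)$ for its number of neighbors in $S$, and we set $\operatorname{vol}(S):=\sum_{v\in S}d(v)$.

**Model.** Let $\mathcal C_t$ be the coloring at time $t$, with black set $B_t$ and white set $W_t$. Then $T=\min\{t:\mathcal C_{t+2}=\mathcal C_t\}$. Define
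$$h(v):=\lceil\psi_2d(v)\rceil,\qquad \ell(v):=\lfloor(1-\psi_1)d(v)\rfloor+1,$$
so that $1\le \ell(v)\le h(v)\le d(v)$. A white node turns black exactly when it has at least $h(v)$ black neighbors. A black node stays black exactly when it has at least $\ell(v)$ black neighbors.

Consequently, a node with at least a $\psi_2$ fraction of black neighbors is black in the next round whatever its current color. The same holds for white with $\psi_1$. If the black fraction lies strictly between $1-\psi_1$ and $\psi_2$, the node keeps its color.

Exchanging the colors replaces $(\psi_1,\psi_2,p)$ by $(\psi_2,\psi_1,1-p)$. Except in Theorem 6, we fix $\psi_1,\psi_2\in(1/2,1)$ and $p\in(0,1)$, and all constants may depend on them.

**Probabilistic Tools.** Hoeffding's inequality states that for $X\sim\mathrm{Bin}(m,p)$ and $a\ge0$, each of $\Pr[X\ge pm+a]$ and $\Pr[X\le pm-a]$ is at most $e^{-2a^2/m}$. Harris's inequality states that, for increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.

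### 1.3 Prior Works

**Arbitrary Initial Coloring.** Goles and Olivos [2] showed that symmetric threshold processes have period at most two. Poljak and Turzík [3] bounded the stabilization time of the majority model by $O(|E|)$; see also [4]. Frischknecht, Keller and Wattenhofer [5] proved a lower bound of $\Omega(n^2/\log^2n)$ for that model, without stubbornness.

Papp and Wattenhofer [6] studied the case $\psi_1=\psi_2=(1+\lambda)/2$ when an adversary updates one node at a time. For every $\varepsilon>0$, they bounded the number of steps by $O(n^{1+f(\lambda)+\varepsilon})$, for an explicit $f(\lambda)<1$.

**Random Initial Coloring.** The majority model is known to stabilize quickly on cycles [1], dense Erdős–Rényi graphs [7] and perfect binary trees [8].

The closest work to ours is that of Papp and Wattenhofer [9], which concerns adversarial sequential updates with $p=1/2$ and $\psi_1=\psi_2=\psi$. With high probability, they obtain a lower bound $\Omega(n^{1+c})$ for $\psi<2/3$, where $0<c=c(\psi)<1$, and an upper bound $O(n\log n)$ for $\psi>3/4$. So the value $3/4$ already appears there as a sufficient condition. We show that it is the exact transition point for simultaneous updates. Our results do not address the gap in their sequential model.

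**Borrowed Techniques.** Lemma 1 localizes the energy argument of [2, 3]. Driving many color changes by nodes that each switch once, in alternating directions, is an idea found in [5, 9]. From [9] we also take two ideas: spreading a color through layers of growing degree, and using the last layer to impose an initial state on a gadget. Simulating negative weights by complementary copies is the standard dual-rail trick.

The main new ingredient is the use of oscillation. Growing layers can carry a blinking signal as well as a constant one. A stubborn node attached to such a signal ignores its other neighbors in every second round, which lets an undirected edge act in one direction only.

## 2 Upper Bounds

We first show that only nodes that change color repeatedly can make the stabilization time superlinear.

**Lemma 1.** *Suppose that in a run on an $n$-node graph, every node outside a set $U$ changes color at most once. Then $T\le12\operatorname{vol}(U)+2n$.*

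*Proof.* Let $x_t(v)$ be the indicator of $v\in B_t$, and put
$$F_t(v):=d_{B_t}(v)+(h(v)-\ell(v))\,x_t(v)-h(v)+\tfrac12 .$$
Then $|F_t(v)|\ge1/2$, and $x_{t+1}(v)=1$ exactly when $F_t(v)>0$. Let $E_U$ be the set of edges with at least one endpoint in $U$. For $t\ge1$, define
$$\begin{aligned}\Phi_t:={}&\sum_{v\in U}\Big[(h(v)-\tfrac12)\big(x_t(v)+x_{t-1}(v)\big)-(h(v)-\ell(v))\,x_t(v)x_{t-1}(v)\Big]\\&-\sum_{\{u,v\}\in E_U}\big[x_t(u)x_{t-1}(v)+x_{t-1}(u)x_t(v)\big].\end{aligned}$$
Both sums lie in $[0,2\operatorname{vol}(U)]$, so $|\Phi_t|\le2\operatorname{vol}(U)$. With $\Delta_t:=x_{t+1}-x_{t-1}$, we have
$$\Phi_t-\Phi_{t+1}=\sum_{v\in U}\Delta_t(v)F_t(v)+\sum_{v\notin U}\Delta_t(v)\,d_{B_t\cap U}(v).$$

In the first sum, each term with $\Delta_t(v)\ne0$ is at least $1/2$. A node $v\notin U$ has $\Delta_t(v)\neq0$ for at most two values of $t$. Hence the absolute values of the second sums add up, over all $t$, to at most $2\operatorname{vol}(U)$.

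By telescoping, at most $12\operatorname{vol}(U)$ pairs $(v,t)$ with $v\in U$ have $\Delta_t(v)\ne0$. There are at most $2n$ such pairs with $v\notin U$. Each $t$ with $1\le t\le T$ occurs in some pair. ∎

Taking $U$ to be the whole node set gives $T=O(n^2)$ for every coloring. The next lemma finds a much smaller $U$ when black is sufficiently dense.

**Lemma 2.** *Let $\eta:=1-\psi_1$, and fix $q\in[2\eta,1]$. For an initial coloring of an $n$-node graph with black set $B$, put*
$$Z:=\sum_v\frac{\max\{qd(v)-d_B(v),0\}^2}{d(v)}.$$
*If $q>2\eta$, then $T=O(n+Z)$. If $q=2\eta$, then $T=O(n+Z+n^{4/3}Z^{1/3})$.*

*Proof.* By the Cauchy–Schwarz inequality, every node set $S$ satisfies
$$\sum_{v\in S}d_B(v)\ge q\operatorname{vol}(S)-\sqrt{Z\operatorname{vol}(S)}.\tag{1}$$

Starting from $B$, repeatedly delete one node $v$ that has at most $\eta d(v)$ neighbors in the remaining set. When no such node is left, let $R$ be the set of deleted nodes and $Q:=B\setminus R$. All nodes of $Q$ stay black forever.

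Set $U:=\{v:d_Q(v)\le\eta d(v)\}$. A node outside $U$ never turns from black to white, so Lemma 1 applies to $U$. Furthermore, $\sum_{v\in U}d_B(v)\le\eta\operatorname{vol}(U)+\operatorname{vol}(R)$. Together with (1) and $q>\eta$, this gives $\operatorname{vol}(U)=O(\operatorname{vol}(R)+Z)$. It remains to bound $\operatorname{vol}(R)$.

Let $R_k$ consist of the first $k$ deleted nodes. Let $\mu_k$ count the edges inside $B$ that meet $R_k$, and let $c_k$ count the edges between $R_k$ and $B\setminus R_k$. Charging each edge to its first deleted endpoint gives $\mu_k\le\eta\operatorname{vol}(R_k)$. Since $\sum_{v\in R_k}d_B(v)=2\mu_k-c_k$, inequality (1) yields
$$c_k+(q-2\eta)\operatorname{vol}(R_k)\le\sqrt{Z\operatorname{vol}(R_k)}.\tag{2}$$
If $q>2\eta$, it follows that $\operatorname{vol}(R)\le Z/(q-2\eta)^2$, as required.

If $q=2\eta$, then (2) gives $c_k\le Y:=\sqrt{Z\operatorname{vol}(R)}$ for all $k$. Say that an edge between the $i$-th and $j$-th deleted nodes has length $|i-j|$. These lengths sum to at most $\sum_kc_k\le nY$, so at most $n\sqrt Y$ edges are longer than $\sqrt Y$. Since the graph is simple, at most $n\sqrt Y$ edges have length at most $\sqrt Y$.

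Therefore $\sum_{v\in R}d_B(v)\le4n\sqrt Y+Y$, and (1) gives $q\operatorname{vol}(R)\le4n\sqrt Y+2Y$. Substituting the definition of $Y$, we obtain $\operatorname{vol}(R)=O(Z+n^{4/3}Z^{1/3})$. ∎

**Theorem 2.** *On every $n$-node graph, $\mathbb E[T]=O(n)$ if $p<p^-$ or $p>p^+$, and $\mathbb E[T]=O(n^{5/3})$ if $p\in\{2\psi_2-1,\,2-2\psi_1\}$.*

*Proof.* Suppose that $p\ge2-2\psi_1$, and apply Lemma 2 with $q=p$. As $d_{B_0}(v)$ has mean $pd(v)$ and variance at most $d(v)/4$, we have $\mathbb E[Z]\le n/4$. This gives $\mathbb E[T]=O(n)$ for $p>2-2\psi_1$. By Jensen's inequality, it gives $\mathbb E[T]=O(n^{5/3})$ for $p=2-2\psi_1$.

Suppose next that $p>\psi_2$. Apply Lemma 2 with $q=1$ to the run that starts from $\mathcal C_1$. Now $Z\le\sum_v d_{W_1}(v)=\operatorname{vol}(W_1)$, and Hoeffding's inequality gives
$$\mathbb E[\operatorname{vol}(W_1)]\le\sum_vd(v)\,e^{-2(p-\psi_2)^2d(v)}=O(n).$$
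The remaining cases follow by exchanging the colors. ∎

## 3 Quadratic Stabilization Time

We first describe a slow process in a more flexible model. We then simulate that process with stubborn nodes.

**Circuits.** A *circuit* consists of $N$ units with symmetric weights $w(u,v)\in\{0,\pm1,\pm2\}$, where $w(v,v)=0$. Each unit $v$ has a threshold $\tau(v)\in\{0,1,2\}$ and is either a *gate* or a *latch*. It *listens* either at all even times or at all odd times.

The states $y_t(v)\in\{0,1\}$ start from $y_0\equiv0$. The *input* of $v$ at time $t$ is $\sum_uw(u,v)y_t(u)$. The unit *fires* at time $t$ if it is listening and its input is at least $\tau(v)$.

- A gate has $y_{t+1}(v)=1$ exactly when it fires at time $t$.
- A latch has $y_{t+1}(v)=1$ exactly when it fires at time $t$ or $y_t(v)=1$.

In the following circuit, a wave travels along a path of $K$ gates. Its arrival sets the next latch, which starts a wave of the opposite value.

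**Lemma 3.** *For every even $K\ge4$, there is a circuit with $3K$ units in which some latch first has state 1 at time $K^2+K-1$.*

*Proof.* Take gates $g_1,\dots,g_K$ and latches $a_1,b_1,\dots,a_K,b_K$. Gate $g_j$ listens at times $t\not\equiv j\pmod2$. Each $a_i$ listens at even times, and each $b_i$ at odd times.

Put $\sigma_i:=(-1)^{i+1}$. Consecutive units in each of the two lists above are joined with weight 1. The other nonzero weights are
$$\begin{aligned}w(a_i,g_1)&=2\sigma_i,& w(a_i,g_j)&=\sigma_i\quad(j\ge3\text{ odd}),\\ w(a_i,g_K)&=-\sigma_i,& w(b_i,g_j)&=\sigma_i\quad(j\text{ even}).\end{aligned}$$
The thresholds are:

- $\tau(g_j)=2$ for $j<K$, and $\tau(g_K)=1$;
- $\tau(b_i)=1$ for all $i$;
- $\tau(a_1)=0$, $\tau(a_i)=2$ for even $i$, and $\tau(a_i)=1$ for odd $i\ge3$.

For $1\le i\le K$, let $s_i:=1+(i-1)(K+2)$, which is odd. For $t\in\mathbb Z$, let $A(t):=\sum_{i:\,s_i\le t}\sigma_i$. The function $A$ takes values in $\{0,1\}$ and changes exactly at the times $s_i$. We claim that
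$$y_t(a_i)=\mathbf 1[t\ge s_i],\qquad y_t(b_i)=\mathbf 1[t\ge s_i+1],\qquad y_t(g_j)=\mathbf 1[t\equiv j \bmod 2]\,A(t-j).\tag{3}$$
This proves the lemma, since $s_K=K^2+K-1$. The claim holds at $t=0$. Assume it holds at time $t$. Units that are not listening satisfy it at time $t+1$ by parity, so we consider the listening units.

*Gates.* We must show that $g_j$ fires exactly when $A(t-j+1)=1$. The input of $g_1$ is $A(t-2)+2A(t)$, so this is true for $j=1$.

For $1<j<K$, the input is $A(t-j-1)+A(t-j+1)+A(t')$, where $t'=t$ for odd $j$ and $t'=t-1$ for even $j$. The three arguments are in nondecreasing order and span at most $K$ time steps, during which $A$ changes at most once. Hence the sum is at least 2 exactly when its middle term is 1.

The input of $g_K$ is $A(t-K+1)+A(t-1)-A(t)$. If $A(t)=A(t-1)$, this equals $A(t-K+1)$. Otherwise $t$ is one of the $s_i$, so $A(t-1)=A(t-K+1)$ and the input equals $3A(t-K+1)-1$. In both cases, it is at least 1 exactly when $A(t-K+1)=1$.

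*Latches $b_i$.* Here $t$ is odd, so the even gates have state 0. The input comes only from $a_i$ and, if $i<K$, from $a_{i+1}$. It is at least 1 exactly when $t\ge s_i$.

*Latches $a_i$.* Here $t$ is even, so the odd gates have state 0. Latch $a_1$ fires at time 0. For $i\ge2$, it suffices to consider $t<s_i$, when the input is $y_t(b_{i-1})-\sigma_iA(t-K)$. By the choice of thresholds, $a_i$ fires exactly when $t>s_{i-1}$ and $A(t-K)=A(s_{i-1})$.

If $s_{i-1}<t\le s_i-3$, then $s_{i-1}-K<t-K<s_{i-1}$, and the second condition fails. If $t=s_i-1$, then $t-K=s_{i-1}+1$, and both conditions hold. This proves (3). ∎

**From Circuits to Graphs.** Given a circuit with $N$ units, create two *positive* and two *negative* copies of each unit. These are the $M:=4N$ *work nodes*. A positive copy is *on* when it is black, and a negative copy is on when it is white. A coloring *displays* $y$ if each copy of each unit $v$ is on exactly when $y(v)=1$.

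If $w(u,v)>0$, join the positive pair of $u$ to the positive pair of $v$ by a $|w(u,v)|$-regular bipartite graph, and do the same for the negative pairs. If $w(u,v)<0$, join the pairs of opposite signs instead. Put
$$\kappa(v):=\sum_u|w(u,v)|,\qquad \nu(v):=\sum_u\max\{-w(u,v),0\},\qquad\theta(v):=\tau(v)+\nu(v).$$
All three numbers lie in $[0,M]$. Each copy of $v$ has $\kappa(v)$ work neighbors. When $y$ is displayed, a positive copy has exactly $\sum_uw(u,v)y(u)+\nu(v)$ black work neighbors, and a negative copy has that many white work neighbors.

Next, add six *sources*, each an ordered set of $D$ nodes. Each source has a *pattern*, which is a map $\omega$ from $\mathbb Z$ to the two colors with $\omega(t+2)=\omega(t)$. The source *follows* its pattern at time $t$ if all its nodes have color $\omega(t)$.

Four sources are called *early*. Their patterns are constant black, constant white, and the two alternating patterns. We call the two alternating sources *clocks*. The remaining two sources are called *late*, and their patterns are constant black and constant white.

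Let $h:=\lceil\psi_2D\rceil$ and $\ell:=\lfloor(1-\psi_1)D\rfloor+1$. Set $\alpha(v):=\ell$ for a latch and $\alpha(v):=\ell-1-M$ for a gate. Join each positive copy of $v$ to

- the first $\alpha(v)$ nodes of the late black source;
- the first $h-\theta(v)-\alpha(v)$ nodes of the clock that is black when $v$ listens;
- the first $D-\kappa(v)-h+\theta(v)$ nodes of the early white source.

Wire the negative copies by the same recipe, exchanging black with white and $\psi_1$ with $\psi_2$.

Since $0<1-\psi_1<\psi_2<1$, all these numbers lie in $[1,D]$ and $h-\ell>M$, provided that $D/M$ exceeds a suitable constant. The same is true after the exchange. Every work node now has degree exactly $D$. The sources will receive further neighbors, but the work nodes will not.

For $\varepsilon>0$, call an ordered node set $L$ *balanced* if, for every $m\le|L|$, the number of black nodes among its first $m$ nodes differs from $pm$ by at most $\varepsilon|L|$.

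**Lemma 4.** *Fix $\varepsilon>0$ with $2\varepsilon\le\min\{(1-p)(1-\psi_1),\,p(1-\psi_2)\}$. There is a constant $C_0$ such that the following hold whenever $D\ge C_0M$ and $t_0$ is even.*

*(a) If all sources follow their patterns from time $t_0$ on, and all work nodes are off at time $t_0$, then $\mathcal C_{t_0+t}$ displays $y_t$ for all $t\ge0$.*

*(b) Suppose that, at times $t_0-2$ and $t_0-1$, the early sources follow their patterns and the late sources are balanced. Then all work nodes are off at time $t_0$, whatever their earlier colors.*

*Proof.* By symmetry, it suffices to consider a positive copy of a unit $v$.

(a) We use induction on $t$. At a listening time, the copy has exactly $h-\theta(v)$ black source neighbors. So if it is white, it turns black exactly when the input of $v$ is at least $\tau(v)$.

A gate has state 0 at each of its listening times, so this observation covers those times. At other times, its copy has at most $\alpha(v)+M=\ell-1$ black neighbors and is white in the next round.

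A copy of a latch always has at least $\ell$ black neighbors, so once black it stays black. At a non-listening time it has at most $\ell+M<h$ black neighbors, so if it is white it stays white.

(b) Since $\alpha(v)\ge(1-\psi_1)D-M-1$, the number of white neighbors in the late source is at least
$$(1-p)\alpha(v)-\varepsilon D\ge\varepsilon D-M-1\ge M+1$$
for large $C_0$. One of the two times is a non-listening time. At that time the copy has at most $\alpha(v)-1<\ell$ black neighbors, so it is white in the next round. At the listening time it has at most $h-\theta(v)-1<h$ black neighbors, so it cannot turn from white to black. In either order, it is white at time $t_0$. ∎

**Theorem 3.** *For fixed $\psi_1,\psi_2\in(1/2,1)$, the maximum stabilization time over all graphs with at most $n$ nodes and all initial colorings is $\Theta(n^2)$.*

*Proof.* The upper bound follows from Lemma 1. For the lower bound, apply the construction to the circuit of Lemma 3. Let $D$ be a constant multiple of $M$, large enough for Lemma 4(a) and for $D/(D+M)\ge\max\{\psi_1,\psi_2\}$.

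Join each source completely to its own set of $D$ new nodes. If the source has pattern $\omega$, color it $\omega(0)$ and color the new nodes $\omega(1)$. The two sets copy each other's color in every round, so the source always follows its pattern.

Start with all work nodes off. By Lemmas 3 and 4(a), the colorings at times $K^2+K-3$ and $K^2+K-1$ differ. Hence $T\ge K^2$, while the graph has $O(K)$ nodes. ∎

## 4 Random Initial Coloring

**Inside the Window.** To run the construction from a random coloring, we grow each source from a small seed. Suppose that about half of the neighbors of a node carry a signal and the others are still random. A black signal then gives the node a black fraction close to $(1+p)/2$, and a white signal gives it a white fraction close to $1-p/2$. Both signals pass when $2\psi_2-1<p<2-2\psi_1$. Nodes that the signal has not yet reached keep their colors when $1-\psi_1<p<\psi_2$. Together, these conditions define the window.

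**Theorem 4.** *Suppose that $p^-<p<p^+$. There are constants $c,C>0$ such that, for all large $n$ and all integers $1\le\delta\le cn$, some graph with at most $n$ nodes and minimum degree at least $\delta$ satisfies*
$$\Pr[T\ge cn^2]\ge e^{-C\delta}.$$

*Proof.* Fix $\varepsilon>0$ that satisfies the hypothesis of Lemma 4 and
$$1-\psi_1<p-2\varepsilon,\qquad p+2\varepsilon<\psi_2,\qquad\psi_2\le\frac{1+p}2-2\varepsilon,\qquad\psi_1\le1-\frac p2-2\varepsilon.\tag{4}$$
Build the work nodes and sources for the circuit of Lemma 3, with $M=12K$ and $D=\lceil\max\{C_0,1/\varepsilon\}M\rceil$.

*The cascades.* Let $m_0:=\max\{\delta,\bar m\}$, where $\bar m\ge2/\varepsilon$ is a large integer constant, and assume for now that $m_0\le D$. Define
$$m_{i+1}:=\min\{\lfloor(1+\varepsilon)m_i\rfloor,D\}.$$
Let $t_0\ge4$ be the smallest even number with $m_{t_0-2}=D$.

Make each source the last layer of its own *cascade* $L_0,\dots,L_k$. Here $|L_i|=m_i$, and consecutive layers are joined completely. Take $k=t_0-1$ for an early source and $k=t_0+1$ for a late source. In both cases, $m_{k-1}=m_k=D$.

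In each cascade, the sizes below $D$ grow by a factor of at least $1+\varepsilon/2$, and at most six layers have size $D$. So the graph has $O(K)$ nodes, uniformly in $\delta$, and its minimum degree is at least $m_0$. Choose an even $K=\Theta(n)$ for which it has at most $n$ nodes. Then $m_0\le D$ holds when $c$ is small and $n$ is large.

*The good event.* We require the following of the initial coloring in each cascade, where $\omega$ is the pattern of its source:

- $L_0$ is entirely of color $\omega(k)$, and $L_1$ is entirely of color $\omega(k-1)$;
- $L_2,\dots,L_k$ are balanced, with respect to fixed orderings.

By Hoeffding's inequality, a layer of size $m$ is unbalanced with probability at most $2me^{-2\varepsilon^2m}$. Each size occurs at most 36 times over the six cascades. Hence, for large $\bar m$, all balance requirements hold with probability at least $1/2$. The first requirement is independent of them and prescribes the colors of at most $18m_0$ nodes. The good event therefore has probability at least
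$$\tfrac12\min\{p,1-p\}^{18m_0}\ge e^{-C\delta}.$$

*Propagation.* Assume the good event. We claim that at time $t$, each layer $L_i$ with $i\le t+1$ is entirely of color $\omega(t+k-i)$, and all later layers have their initial colors. This is true for $t=0$. Assume it at time $t$, and write $\chi:=\omega(t+1+k-i)$. There are four cases.

1. If $i=0$, then all neighbors of $L_i$ have color $\chi$, so $L_i$ takes this color.

2. Let $1\le i\le t+2$ and $i<k$. The layer $L_{i-1}$ has color $\chi$. Its share of the neighborhood of a node in $L_i$ is at least $1/(1+(1+\varepsilon)^2)\ge1/2-\varepsilon$. The layer $L_{i+1}$ either has color $\chi$ or is balanced. Put $q=p$ if $\chi$ is black and $q=1-p$ otherwise. The fraction of neighbors of color $\chi$ is at least
$$(\tfrac12-\varepsilon)+(\tfrac12+\varepsilon)(q-\varepsilon)\ge\frac{1+q}2-2\varepsilon .$$
By (4), $L_i$ takes color $\chi$.

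3. Let $i=k\le t+2$. A node of $L_k$ has $D$ neighbors of color $\chi$ in $L_{k-1}$ and at most $M\le\varepsilon D$ other neighbors. Since $1-\varepsilon\ge\max\{\psi_1,\psi_2\}$, it takes color $\chi$.

4. Let $i\ge t+3$. The adjacent layers are balanced. Even allowing for work neighbors when $i=k$, the black fraction seen by a node of $L_i$ is within $2\varepsilon$ of $p$. By (4), the node keeps its color.

This proves the claim. Thus the early sources follow their patterns from time $t_0-2$ on. The late sources are balanced up to time $t_0-1$ and follow their patterns from time $t_0$ on.

By Lemma 4(b), all work nodes are off at time $t_0$. By Lemma 4(a), they then simulate the circuit of Lemma 3. Hence $T\ge K^2\ge cn^2$ for small $c$. ∎

Taking $\delta=1$ gives $\mathcal T(n)=\Omega(n^2)$. A constant number of disjoint copies raises the probability of quadratic time to any prescribed constant below 1.

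Taking $\delta=o(\log n)$ gives $\mathbb E[T]\ge n^{2-o(1)}$. Conversely, on any graph of minimum degree $\delta$, Hoeffding's inequality and (4) bound the probability that some node ever changes color by $2ne^{-2\varepsilon^2\delta}$. As $T=O(n^2)$, we get $\mathbb E[T]=o(1)$ once $\delta$ is a sufficiently large multiple of $\log n$.

**Outside the Window.** Linear time remains possible however stubborn the nodes are, as long as $\psi_1,\psi_2<1$. The proof is in Appendix A.

**Theorem 5.** *For all fixed $\psi_1,\psi_2\in(1/2,1)$ and $p\in(0,1)$, we have $\mathcal T(n)=\Omega(n)$.*

Theorem 1 follows from Lemma 1 and Theorems 2, 4 and 5.

**Complete Stubbornness.** On a cycle, the majority model coincides with the $(1,1)$-majority model. For the latter model, the alternating-path argument that [1] gives for cycles extends to every graph.

**Theorem 6.** *If $\psi_1=\psi_2=1$, then $\mathbb E[T]=O(\log n)$ on every $n$-node graph and for every $p$.*

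*Proof.* Call a node *settled* if it has a neighbor of its own color. Settled nodes keep their colors and remain settled. All other nodes switch, so every neighbor of a settled node is settled one round later. A component without settled nodes has period two from the start.

Hence $T>k$ implies that some node $v$ has finite distance greater than $k$ from the initially settled nodes. Then a path with $k$ edges starts at $v$, and every such path is initially alternating.

Fix in advance one path with $k$ edges from each node that has one. Such a path contains at least $k/2$ disjoint edges, so it alternates with probability at most $2^{-k/2}$. Thus $\Pr[T>k]\le\min\{1,n2^{-k/2}\}$, and summing over $k$ proves the bound. ∎

## 5 Conclusion

For fixed $\psi_1,\psi_2\in(1/2,1)$, a random initial coloring does not improve the worst-case order of the stabilization time when $p^-<p<p^+$. When $p<p^-$ or $p>p^+$, it improves that order from quadratic to linear, and no further.

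The exact order at the endpoints of the window remains open. The most natural case is $p=1/2$ and $\psi_1=\psi_2=3/4$, where the answer lies between $n$ and $n^{5/3}$.

Our simulation needs a gap of linear size between the thresholds $\ell$ and $h$, and its constants deteriorate as $\psi_1+\psi_2$ approaches 1. We therefore make no claim about the ordinary majority model.

## A Proof of Theorem 5

A constant number of high-degree nodes will first erase the random colors of a long path, and then let the black color spread along it. By exchanging the colors, we may assume that $p\ge1/2>1-\psi_1$.

**The Graph.** Fix an integer $d$ with $d-4\ge\max\{\psi_1,\psi_2\}\,d$, and let $N$ be large and odd. Take

- *hub* sets $H_b,H_w,H_r$ of sizes $d^2,d,d$;
- sets $S_b,S_w$ of size $dN$ each;
- a path $v_1,\dots,v_N$.

Join $S_b$ completely to $H_b\cup H_r$, and $S_w$ completely to $H_w$. Below, each path node receives further neighbors among the hubs and $S_w$, so that its degree is $d$. Each node of $S_w$ receives at most one path neighbor. The graph has $O(N)$ nodes, so it suffices to show that $T\ge N/2$ with probability bounded away from zero.

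Condition on the event that initially $H_b$ is black and $H_w\cup H_r$ is white. This event has constant probability. No two hubs are adjacent, so the neighbors of the hubs are still colored independently. Since $p>1-\psi_1$, with probability $1-o(1)$ the set $H_b$ is also black at time 1. We assume this from now on.

At least a fraction $d/(d+1)\ge\max\{\psi_1,\psi_2\}$ of the neighbors of each node in $S_b$ lie in $H_b$. The same is true of $H_b\cup H_r$ with respect to $S_b$, of $S_w$ with respect to $H_w$, and of $H_w$ with respect to $S_w$. It follows that:

- $H_b$ is always black, and $H_r$ is black from time 2 on;
- $H_w$ is white at even times, and $S_w$ is white at odd times;
- if $H_w$ is monochromatic at time 1, then it has that color at all odd times, and $S_w$ has that color at all positive even times.

**Case 1: $p<\psi_2$.** Let $h:=\lceil\psi_2d\rceil\le d-4$. Join $v_1$ to $h$ nodes of $H_r$, and every other path node to $h-1$ nodes of $H_r$. Complete all degrees to $d$ with nodes of $H_w$.

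With probability $1-o(1)$, the set $H_w\cup H_r$ is still white at time 1. Then $H_w$ is always white. Every path node has at least $d-2$ white neighbors at time 1, so the path is white at time 2.

From time 2 on, $v_1$ has at least $h$ black neighbors, and any other path node has at least $h$ black neighbors exactly when one of its path neighbors is black. Hence $v_j$ is white at times $2,\dots,j+1$ and black afterwards. This gives $T>N$.

**Case 2: $p\ge\psi_2$.** Let $h':=\lceil\psi_1d\rceil\le d-4$. For odd $j$, join $v_j$ to $h'-2$ nodes of $H_w$ and two nodes of $H_r$. For even $j$, join $v_j$ to its own $h'-2$ nodes of $S_w$. Complete all degrees to $d$ with nodes of $H_b$.

By the central limit theorem, for large $N$, each node of $H_w$ initially has at least a $\psi_2$ fraction of black neighbors with probability at least $1/3$. By Harris's inequality, all of $H_w$ is black at time 1 with probability at least $3^{-d}$. So this event and our assumption on $H_b$ hold together with probability at least $3^{-d}-o(1)$. Assume both.

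At time 0, each odd path node has at least $h'$ white neighbors, so it is white at time 1. At time 1, each even path node therefore has at least $h'$ white neighbors, while each odd path node has at most four. Thus, at time 2, the even path nodes are white and the odd ones are black.

Now let $t\ge2$.

- If $t\equiv j\pmod2$, all neighbors of $v_j$ outside the path are black at time $t$. So $v_j$ is black at time $t+1$.
- If $t\not\equiv j\pmod2$, then $v_j$ is black at time $t$ and has exactly $h'-2$ white neighbors outside the path. So it is white at time $t+1$ exactly when it has two white path neighbors at time $t$.

By induction, $v_j$ is white at time $t\ge2$ exactly when $j\equiv t\pmod2$ and $t\le j\le N+1-t$. The path therefore contains a white node at time $(N+1)/2$ and none two rounds later. This gives $T>(N+1)/2$. ∎
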